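# Instance-optimal rank clustering with a data-driven kernel for high-dimension, low-sample-size data with independent weak features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-class clustering of $n$ observations whose $d$ features are independent given the labels. The pairs of marginal distributions are drawn from an unknown law, with no smoothness, moment or shape condition. We assume that $n\to\infty$, that the class proportions are bounded below, and that every feature is weak: the squared Hellinger distance between its two marginals is $o\{1/(n\log^2n)\}$. For each such law, we find the exact error exponent of the best rank procedure that knows the law, and show that an additive kernel attains it. We then choose the kernel from unlabeled data. For any $\varepsilon>0$, one procedure, given $1+\varepsilon$ times as many observations and features, has asymptotically smaller error than every consistent rank procedure tailored to the law. It uses an exhaustive search, which Laplace kernel PCA can replace under an explicit signal condition. If the squared distance may be of order $(\log n)^2/n$, no procedure adapts to all laws.

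*AMS subject classifications:* primary 62H30; secondary 62G20, 62H25

*Keywords:* Adaptation, HDLSS, Kernel selection, Laplace kernel, Rank statistics

## 1. Introduction

Kernel clustering of high-dimension, low-sample-size (HDLSS) data depends on the choice of the kernel. Nakayama et al. [14] showed that kernel principal component analysis (KPCA) with the Gaussian kernel uses differences both in means and in total variances. They also gave a framework for general kernels, observed that the Laplace kernel can succeed where the polynomial kernel fails, and proposed tuning the Gaussian kernel by an eigenvalue criterion. Couillet and Benaych-Georges [4], Sarkar and Ghosh [18] and Lin et al. [12] studied other prescribed families of kernels and distances. Sharp recovery thresholds are known for Gaussian mixtures; see Ndaoud [15], Chen and Yang [3] and Abbe et al. [1]. For additive non-Gaussian noise, an entrywise transformation improves PCA (Perry et al. [17]), and Montanari et al. [13] estimated it when all entries share a smooth noise density. Cape et al. [2] proved consistency of spectral clustering on ranks. Zhang et al. [22] treated sparse Gaussian mixtures observed through monotone transformations.

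The framework of [14] raises two questions. Is the best kernel as good as the best procedure? Can it be found without labels, when nothing is known about the form of the marginals? We answer both affirmatively for rank procedures and independent weak features. The benchmark is a procedure designed for the true model, as in the instance optimality of Valiant and Valiant [20], rather than a worst case over a smoothness class. To our knowledge, no such result was available for nonparametric HDLSS clustering.

Let $\Pi_1$ and $\Pi_2$ be two $d$-variate populations. Feature $a$ has a continuous distribution function $F_{ai}$ in $\Pi_i$. The pairs $(F_{a1},F_{a2})$, $a\in\{1,\ldots,d\}$, are drawn independently from a law $\nu$. This is a nonparametric version of the random-effects models in, for example, Jin et al. [8]. Given the pairs, all entries $x_{aj}$ of the $d\times n$ data matrix are independent.

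Let $R_{aj}$ be the rank of $x_{aj}$ among $x_{a1},\ldots,x_{an}$. A *rank procedure* splits the sample into two groups using only the $R_{aj}$, possibly with randomization. These are the procedures unaffected by a separate strictly increasing transformation of each feature.

For a class proportion $p$, we code $\Pi_1$ by $y_+=\sqrt{(1-p)/p}$ and $\Pi_2$ by $y_-=-\sqrt{p/(1-p)}$. Let $n_i$ be the number of observations from $\Pi_i$, and let
$$\mathcal Z_n=\{y\in\{y_+,y_-\}^n:\ |n_1-np|\le1\}.$$
The loss is the fraction of misclustered observations, minimized over the two namings of the groups. The *risk* is the maximum expected loss over $\mathcal Z_n$. We write $\mathcal R^*(n,d)$ for the infimum of the risk over all rank procedures, including those that depend on $\nu$ and $p$.

Limits are taken as $n\to\infty$, and $d$, $p$ and $\nu$ may vary with $n$. We assume throughout:

**(A-i)** $p\in[2\eta,1-2\eta]$ for a known constant $\eta\in(0,1/4]$.

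Positive constants $C$ and $c$ depend only on $\eta$. The symbol $\|\cdot\|$ denotes the Euclidean, Frobenius or $L^2[0,1]$ norm.

Section 2 introduces an information index. Section 3 shows that it is the optimal error exponent. Section 4 gives the data-driven procedure and the limit of adaptation. Proofs are in the appendices.

## 2. Information carried by ranks

In this section, we define the index and explain why smoothness will not be needed.

### 2.1. The index

Let $(F_1,F_2)\sim\nu$ and $F=pF_1+(1-p)F_2$. For an observation $x$ with label $y_\pm$, the variable $F(x)$ has density $1+y_\pm g$ on $[0,1]$, where $g$ is a bounded random function with $\int_0^1g=0$. Here
$$\|g\|^2=p(1-p)\int(dF_1-dF_2)^2/dF,$$
which is within constant factors of the squared Hellinger distance. Let $\rho$ be the essential supremum of $\|g\|^2$ under $\nu$. We consider the following condition:

**(A-ii)** $n\rho\log^2n\to0$.

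Under (A-ii), no single feature is detectably informative, even when the labels are known.

Let $U_{(1)}<\cdots<U_{(n)}$ be uniform order statistics, independent of $g$. Define a vector $b=b^{(n)}$ and a symmetric matrix $T=T^{(n)}$ with zero diagonal by
$$b_r=\mathrm E\,g(U_{(r)}),\qquad T_{rs}=\mathrm E\,g(U_{(r)})g(U_{(s)}),\quad r\ne s.$$
Our index is
$$\mathcal I_n=\frac{d\,\Delta_n}{8np(1-p)},\qquad \Delta_n=\|b\|^2+\|T\|^2. \tag{1}$$
We write $\mathcal I_m$ for the index at sample size $m$ with the same $d$, $p$ and $\nu$. Note that $\sum_rb_r=0$, and that $\Delta_n\le n\rho+(n\rho)^2$ by Jensen's inequality. Thus, under (A-ii), $\mathcal I_n\to\infty$ forces $d/n\to\infty$.

We also use $G(u)=\int_0^ug$ and the mean Cramér–von Mises distance
$$\omega=\mathrm E\|G\|^2=p(1-p)\,\mathrm E\int(F_1-F_2)^2\,dF.$$

### 2.2. Two examples

First, let $F_i=\mathcal N(\mu_i,\sigma_i^2)$, and suppose that
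$$\beta=\big((\mu_1-\mu_2)/\sigma_2,\ (\sigma_1^2-\sigma_2^2)/(\sqrt2\sigma_2^2)\big)^\top$$
tends to zero uniformly. Let $z$ be the standard normal quantile function. A Taylor expansion gives, in $L^2[0,1]$,
$$g=\sqrt{p(1-p)}\,\{\beta_1z+\beta_2(z^2-1)/\sqrt2\}+O(\|\beta\|^2).$$
Conditioning on ranks is an $L^2$ contraction, and it converges to the identity on fixed functions. Hence
$$\mathcal I_n\sim\frac d8\big\{\|\mathrm E\beta\|^2+np(1-p)\|\mathrm E\beta\beta^\top\|^2\big\}.$$
When $\sigma_2=1$, the quantities $\Delta_\mu=d\,\mathrm E\beta_1^2$ and $\Delta_\Sigma=\sqrt2\,d|\mathrm E\beta_2|$ correspond to the two signals in [14]. They contribute $np(1-p)\Delta_\mu^2/(8d)$ and $\Delta_\Sigma^2/(16d)$. For equal variances, $p=1/2$ and $\mathrm E\beta_1=0$, the equation $\mathcal I_n=\log n$ gives the large-$d$ form of the threshold in [15].

Second, let $g(u)=\pm\sqrt{2\rho}\cos(k\pi u)$ with a fair random sign and fixed $k$. Then $b=0$, and the matrices $T$ for different $k$ are asymptotically orthogonal. Hence no fixed kernel is aligned with all of them.

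### 2.3. Ranks smooth every model

Let $\mathcal P_L$ be the space of symmetric $n\times n$ matrices with zero diagonal whose $(r,s)$ entry, for $r<s$, is a polynomial in $(r,s)$ of degree at most $L$. Then $\dim\mathcal P_L\le(L+1)^2$, and $\mathcal P_{n-2}$ contains all symmetric matrices with zero diagonal. The $L_1$-distance $|r-s|$ belongs to $\mathcal P_1$.

Write $T=\sum_\ell T_\ell$, where $T_\ell\in\mathcal P_\ell$ is orthogonal to $\mathcal P_{\ell-1}$ and $\mathcal P_{-1}=\{0\}$.

**Lemma 1.** *For any $\nu$, $2\le m\le n$ and $\ell\ge0$,*
$$\frac{\|b^{(m)}\|^2}m\le\frac{\|b^{(n)}\|^2}n,\qquad \frac{\|T^{(m)}_\ell\|^2}{m(m-1)}\le e^{-(n-m)\ell^2/n^2}\,\frac{\|T^{(n)}_\ell\|^2}{n(n-1)}.$$

In particular, $\mathcal I_m$ and $\|T^{(m)}\|$ are nondecreasing in $m$. However rough $g$ is, discarding a small fraction of the sample suppresses the degrees much larger than $\sqrt n$. The remaining kernels have $O(n)$ parameters, which is the order of the number of unknown labels. This suggests that data sufficient to learn the labels are also sufficient to learn the kernel.

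## 3. The best error rate of rank procedures

In this section, we show that pairwise kernels capture the optimal exponent.

Let $R=(R_1,\ldots,R_n)$ be the ranks of one feature. For $v\in\mathbb R^n$, define $v^R$ by $(v^R)_{R_j}=v_j$. By Hoeffding's formula [7], $R$ has density $q(y^R)$ with respect to the uniform law on permutations, where
$$q(w)=\mathrm E\prod_{r=1}^n\{1+w_rg(U_{(r)})\}=\sum_{S\subset\{1,\ldots,n\}}q_S\prod_{r\in S}w_r,\qquad q_S=\mathrm E\prod_{r\in S}g(U_{(r)}). \tag{2}$$
Let $W_k=\sum_{|S|=k}q_S^2$, so that $W_1=\|b\|^2$ and $2W_2=\|T\|^2$.

**Lemma 2.** *For all large $n$, any $\nu$ and all $k\ge3$,*
$$W_k\le(Cn\rho\log n)^{k-2}\,W_2.$$

The bound is relative to $W_2$, which can be arbitrarily small for a given $\rho$ when $g$ oscillates. It leads to the following result.

**Theorem 1.** *Assume (A-i) and (A-ii). Then $\mathcal R^*(n,d)\to0$ if and only if $\mathcal I_n\to\infty$. In that case,*
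$$\mathcal R^*(n,d)=\exp[-\{1+o(1)\}\mathcal I_n].$$

**Remark 1.** The upper bound is attained with the additive kernel $\sum_aT_{R_{aj}R_{aj'}}$, centered and supplemented by a main effect. The optimal expected number of errors, $n\mathcal R^*$, tends to zero if $\liminf\mathcal I_n/\log n>1$. It tends to infinity if $\limsup\mathcal I_n/\log n<1$.

## 4. Clustering with a data-driven kernel

In this section, $\nu$ and $p$ are unknown.

### 4.1. How to choose the kernel

Let $\mathcal H_1=\{\psi_1\in\mathbb R^n:\sum_r\psi_1(r)=0\}$. Let $\mathcal H_2$ be the space of symmetric matrices with zero diagonal and zero row sums. The orthogonal projection $\mathcal U$ onto $\mathcal H_2$ is the U-centering of Székely and Rizzo [19]. It deletes the diagonal and subtracts an off-diagonal matrix of the form $(\alpha_r+\alpha_s)$. For $0\le L\le n-2$, put
$$\mathcal V_L=\mathcal H_1\oplus\mathcal U\mathcal P_L,\qquad D_L=n+(L+1)^2.$$

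Let $\mathcal C$ be the set of two-valued vectors $v$ with $\sum_jv_j=0$ and $\sum_jv_j^2=n$ that take each value at least $\eta n$ times. Fix a small $\delta>0$, and let $d_1=\lceil\delta d\rceil$ and $d_2=d-d_1$. For $\psi=(\psi_1,\psi_2)\in\mathcal H_1\oplus\mathcal H_2$, define
$$X_{aj}(\psi,v)=\psi_1(R_{aj})+\sum_{j'\ne j}\psi_2(R_{aj},R_{aj'})v_{j'},\qquad Q(\psi,v)=\frac1{d_1}\sum_{a\le d_1}\sum_{j=1}^nv_jX_{aj}(\psi,v).$$
The quadratic part of $Q$ is the criterion maximized by KPCA with the additive kernel $\psi_2$. We propose the following procedure.

1. For each $L$ with $D_L\le d_1$, compute
$$\hat\lambda_L=\max\{Q(\psi,v):\ \psi\in\mathcal V_L,\ \|\psi\|=1,\ v\in\mathcal C\}.$$
2. Let $\hat L$ be the largest of these $L$ satisfying $\hat\lambda_L^2\ge D_L/(\delta^2d_1)$. Put $\hat\lambda=\hat\lambda_{\hat L}$, and let $(\hat\psi,\hat v)$ attain it. If no $L$ qualifies, return any partition.
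3. Compute the scores
$$s_j=\frac n{d_2\hat\lambda}\sum_{a>d_1}X_{aj}(\hat\psi,\hat v).$$
Group the observations according to which of the two values of $\hat v$ is nearer to $s_j$.

Step 1 follows the idea in [14] of tuning a kernel by an eigenvalue criterion. Estimated rank scores go back to Hájek [6]. Refining an initial partition is familiar from community detection [5].

### 4.2. Optimality of the procedure

Let $\hat{\mathcal R}_\delta(n,d)$ be the risk of this procedure. The following is our main result.

**Theorem 2.** *There is a constant $C_0=C_0(\eta)$ with the following property. Fix $\delta\in(0,1/C_0)$ and $\varepsilon\in(0,1)$. Assume (A-i) and (A-ii). If $2\le m\le(1-\varepsilon)n$ and $\mathcal I_m\to\infty$, then for all large $n$,*
$$\hat{\mathcal R}_\delta(n,d)\le\exp\{-(1-C_0\delta)\mathcal I_m\}. \tag{3}$$
*If $\mathcal I_n/\log n\to\infty$, then (3) also holds with $m=n$.*

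Theorems 1 and 2 give a comparison in which the index does not appear.

**Corollary 1.** *For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,\eta)$ such that, for every sequence of models satisfying (A-i), (A-ii) and $\mathcal R^*(n,d)\to0$,*
$$\hat{\mathcal R}_\delta\big(\lceil(1+\varepsilon)n\rceil,\lceil(1+\varepsilon)d\rceil\big)=o\{\mathcal R^*(n,d)\}.$$

Thus, for rank procedures, complete knowledge of $\nu$ and $p$ is asymptotically worth less than any fixed percentage of additional observations and features. The functions $g$ may be discontinuous, may differ among features, and may oscillate arbitrarily fast as $n$ grows.

### 4.3. Relation to the KPCA with the Laplace kernel

The maximization over $\mathcal C$ takes exponential time. It can be avoided when the Laplace kernel provides a good start. Let
$$K=\mathcal U\Big(-d_1^{-1}\sum_{a\le d_1}|R_{aj}-R_{aj'}|\Big)_{j,j'}.$$
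Up to scale, this is the limit of the U-centered Laplace gram matrix of the ranks as its scale parameter diverges. Let $\tilde v$ be the vector of signs of the first eigenvector of $K$, standardized to mean zero and squared norm $n$.

**Proposition 1.** *Assume the conditions of Theorem 2 and $nd\omega^2\to\infty$. Replace $\mathcal C$ by $\{\tilde v\}$ in Step 1, returning any partition if the signs do not define an element of $\mathcal C$. The resulting procedure runs in polynomial time, and its risk is at most the right-hand side of (3) plus $e^{-n}$.*

### 4.4. Adaptation fails for stronger features

Condition (A-ii) cannot be relaxed by more than logarithmic factors.

**Theorem 3.** *Let $p=1/2$ and $d=n^3$. There are finite families $\mathcal F_n$ of laws, each with $\rho=(\log n)^2/n$, such that*
$$\max_{\nu\in\mathcal F_n}\mathcal R^*(n,d)\to0,$$
*whereas the maximum risk over $\mathcal F_n$ of any procedure not depending on $\nu$ tends to $1/2$.*

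## 5. Conclusion

For two classes and independent weak features, (1) is the optimal error exponent among rank procedures for each individual model. An additive kernel attains it. That kernel can be learned without labels or smoothness, at the cost of an arbitrarily small proportion of additional data. Such adaptation is possible up to $n\rho\approx1$, apart from logarithmic factors.

We have not treated dependent features or more than two classes, and we report no numerical study. We do not know whether $m=n$ is allowed in (3) when $\mathcal I_n=O(\log n)$. We also do not know whether the exhaustive search can always be avoided.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $U_1,\ldots,U_n$ be independent uniform variables with rank vector $R$. Ranks and order statistics are independent, so
$$b_{R_1}=\mathrm E\{g(U_1)\mid R\},\qquad T_{R_1R_2}=\mathrm E\{g(U_1)g(U_2)\mid R\}.$$
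The ranks of a subsample are a function of $R$. Jensen's inequality gives the claim for $b$.

Identify $r<s$ with $x=(r-1,s-r-1,n-s)$, and let $e_i$ be the coordinate vectors of $\mathbb R^3$. The tower property gives $T^{(n-1)}=\mathcal DT^{(n)}$, where
$$\mathcal Df(x)=\sum_{i=1}^3\frac{x_i+1}nf(x+e_i).$$
With respect to the uniform probability measures on pairs, its adjoint is
$$\mathcal D^*f(x)=\sum_{i=1}^3\frac{x_i}{n-2}f(x-e_i).$$

The following computation is standard for multivariate Hahn polynomials [10]. Let $\ell=\ell_1+\ell_2$. The operator $\mathcal D$ multiplies $\prod_{i\le2}(x_i+1)\cdots(x_i+\ell_i)$ by $(n+\ell)/n$. The operator $\mathcal D^*$ multiplies $\prod_{i\le2}x_i(x_i-1)\cdots(x_i-\ell_i+1)$ by $(n-2-\ell)/(n-2)$.

Neither operator raises degrees, so both respect the orthogonal decomposition by degree. On degree $\ell$, the operator $\mathcal D^*\mathcal D$ is multiplication by
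$$1-\frac{\ell(\ell+2)}{n(n-2)}\le e^{-\ell^2/n^2}.$$
Iteration from $n$ to $m$ proves the result. □

**Proof of Lemma 2.** Let $|S|=k\ge2$ and $N=n-k$. Let $V_1<\cdots<V_N$ be uniform order statistics, with $V_0=0$ and $V_{N+1}=1$. Put $\gamma_t=G(V_t)-G(V_{t-1})$, so that $\sum_t\gamma_t=0$.

The complement of $S$ determines $N+1$ gaps. Let $k_t$ be the number of elements of $S$ in the $t$th gap. Integrating out the order statistics indexed by $S$ gives
$$q_S=\frac{n!}{N!}\,\mathrm E\prod_{t=1}^{N+1}\frac{\gamma_t^{k_t}}{k_t!}. \tag{A.1}$$
This vanishes for $N=0$, so let $N\ge1$.

Use primes for an independent copy of $(g,V)$. Put $\zeta_t=\gamma_t\gamma_t'$, $z_1=\sum_t\zeta_t$ and $z_2=\sum_t\zeta_t^2$. Then
$$W_k=(n!/N!)^2\,\mathrm Ea_k,\qquad a_k=\sum_{k_1+\cdots+k_{N+1}=k}\ \prod_t\frac{\zeta_t^{k_t}}{(k_t!)^2}.$$
In particular, $a_2=z_1^2/2-z_2/4$. Since $\mathrm E\zeta_t\zeta_{t'}=(\mathrm E\gamma_t\gamma_{t'})^2\ge0$, we have $\mathrm Ez_1^2\ge\mathrm Ez_2$. At sample size three, (A.1) gives $(T_{12},T_{23},T_{13})=(3\omega,3\omega,-6\omega)$. Applying Lemma 1 with $m=N+2$ and with $m=3$ yields
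$$\mathrm E(z_1^2+z_2)\le\frac{8W_2}{(N+1)^4},\qquad 54\,\omega^2\le W_2. \tag{A.2}$$

Let $M$ be the largest spacing of the $V_t$. The Cauchy–Schwarz inequality gives $\|\gamma\|^2\le\rho M$. Thus $A=\sum_t|\zeta_t|\le\rho\sqrt{MM'}$. The expansions of $a_k$ and $z_1^k/k!$ differ only in terms with some $k_t\ge2$. With $j=k-2$, it follows that
$$|a_k|\le\frac{|z_1|^k}{k!}+\frac{z_2A^j}{2\,j!}\le(z_1^2+z_2)\frac{\rho^j(MM')^{j/2}}{j!}. \tag{A.3}$$

Next, $\|\gamma\|^2\le4\sum_{t\le N}G(V_t)^2$, and deleting a point cannot decrease $M$. Let $M_-$ be the largest spacing of $N-1$ uniform points. Summing over the unordered points gives, for $h\ge0$,
$$\mathrm E(\|\gamma\|^2M^h)\le4N\omega\,\mathrm EM_-^h. \tag{A.4}$$
For integer $h$, the moments of a single spacing give $\mathrm EM_-^h\le N\,h!\,(N-1)!/(N-1+h)!$.

Since $z_1^2+z_2\le2\|\gamma\|^2\|\gamma'\|^2$, (A.2) to (A.4) imply
$$W_k\le32\Big(\frac{n!}{N!}\Big)^2\frac{\rho^j}{j!}N^2\omega^2\,\mathrm EM_-^j\le32n^8\omega^2(n\rho)^j\le n^8(n\rho)^jW_2.$$
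This proves the lemma for $j\ge\log n$.

For $j<\log n$, we have $N\ge n/2$. Put $J=\lceil10\log n\rceil$ and $\tau=24e(\log n)/n$. Then $\mathrm EM_-^{j+J}\le n(\tau/e)^{j+J}$, and
$$(MM')^{j/2}\le\tau^j+\tau^{-J}(M^{j+J}+M'^{\,j+J}).$$
Insert this in (A.3). Use (A.2) for the first term and (A.4) for the others. We obtain
$$W_k\le C(n^2\rho\tau)^j\,(W_2+n^7e^{-J}\omega^2)\le(Cn\rho\log n)^jW_2.\qquad\square$$

## Appendix B. Auxiliary results

We write $\mathrm E_0$ for expectation under a uniform permutation $R$, and $\|\cdot\|_t$ for the corresponding $L^t$ norm. Let $L_0=\lceil6\sqrt{n\log n}\rceil$.

**Lemma B.1.** *For any $\nu$ and all large $n$,*
$$\sum_{\ell>L_0}\|T_\ell\|^2\le Cn^{-3}\|T\|^2,\qquad \|T-\mathcal UT\|^2\le C\,\frac{\log n}n\,\|T\|^2.$$

**Proof.** Apply the formula for $a_2$ and (A.4) at sample size $2n$, and then (A.2) at sample size $n$. This gives $\|T^{(2n)}\|^2\le Cn^6\omega^2\le Cn^6\|T\|^2$. By Lemma 1, the first sum is at most $e^{-L_0^2/(4n)}\|T^{(2n)}\|^2$, which proves the first claim.

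Let $T'=\sum_{\ell\le L_0}T_\ell$, and write $B=T'-\mathcal UT'=(\alpha_r+\alpha_s)_{r\ne s}$. Comparing row sums shows that $\alpha_r$ is a polynomial in $r$ of degree at most $L_0+1$. Also, $\|B\|^2\ge n\|\alpha\|^2$.

Take $N=n-2$ in (A.1), and let $\Gamma=n(n-1)\mathrm E\gamma\gamma^\top$. Then $T_{r,r+1}=\Gamma_{rr}/2$, and $T_{rs}=\Gamma_{r,s-1}$ for $s\ge r+2$. Thus $\|\Gamma\|^2\le2\|T\|^2$. Since $\Gamma$ has zero row sums,
$$\tfrac12\langle T,B\rangle=\sum_{t=1}^{n-1}(\alpha_{t+1}-\alpha_t)\Big(\sum_{t'<t}\Gamma_{tt'}+\tfrac12\Gamma_{tt}\Big).$$
The last factor also equals $-\sum_{t'>t}\Gamma_{tt'}-\Gamma_{tt}/2$. Its square is therefore at most $\min(t,n-t)\sum_{t'}\Gamma_{tt'}^2$.

The quadratic form $\sum_tt(n-t)(\alpha_{t+1}-\alpha_t)^2$ has the discrete Chebyshev polynomials as eigenvectors, with eigenvalue $\ell(\ell+1)$ in degree $\ell$. Since $\min(t,n-t)\le2t(n-t)/n$, we obtain
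$$|\langle T,B\rangle|\le Cn^{-1/2}L_0\|\alpha\|\|T\|\le C(L_0/n)\|B\|\|T\|.$$
The second claim follows from $\|B\|^2=\langle T',B\rangle$ and the first claim. □

**Lemma B.2.** *Let $p'\in[\eta,1-\eta]$. Let $v$ have $n_+$ entries equal to $\sqrt{(1-p')/p'}$ and the others equal to $-\sqrt{p'/(1-p')}$, where $|n_+-np'|\le2$. If $f(w)=\sum_{|S|=k}f_S\prod_{r\in S}w_r$ and $k\ge1$, then for $t\ge2$,*
$$\|f(v^R)\|_t\le(Ct)^{k/2}\Big(\sum_Sf_S^2\Big)^{1/2}.$$

**Proof.** It suffices to treat even $t$. Let $w$ have independent entries taking these two values, the positive one with probability $p'$. Let $Z$ count its positive entries. Given $Z=n_+$, the vector $w$ has the law of $v^R$, and $\Pr(Z=n_+)\ge c/\sqrt n$.

Write $e^{ixZ}=\prod_r(\alpha+\beta w_r)$, where $|\alpha|^2+|\beta|^2=1$ and $|\beta|^2=2p'(1-p')(1-\cos x)$. Its part of degree at most $kt$ has squared $L^2$ norm at most $2^{kt}(1-|\beta|^2/2)^n$. Since $f^t$ has degree at most $kt$,
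$$|\mathrm E(f^te^{ixZ})|\le(\mathrm Ef^{2t})^{1/2}\,2^{kt/2}e^{-cnx^2},\qquad|x|\le\pi.$$
Fourier inversion gives $\mathrm E(f^t\mid Z=n_+)\le C2^{kt/2}(\mathrm Ef^{2t})^{1/2}$. Now use the hypercontractive inequality [16, Chapter 10],
$$(\mathrm Ef^{2t})^{1/(2t)}\le(2t/\eta)^{k/2}(\mathrm Ef^2)^{1/2}.\qquad\square$$

For the rest of this appendix, assume (A-ii). For each fixed $t$, uniformly in $y\in\mathcal Z_n$,
$$\|q(y^R)-1\|_t\to0,\qquad\|1/q(y^R)\|_t=O(1). \tag{B.1}$$
The first statement follows from Lemmas 2 and B.2.

For the second, the event $\mathcal E=\{\sum_rg(U_{(r)})^2\le\eta/4\}$ has probability at least $1/2$. On this event, $\sum_rw_r^2g(U_{(r)})^2\le1/4$ for $w=y^R$. The bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and Jensen's inequality give
$$q(w)\ge c\exp(w^\top\beta),\qquad \beta_r=\mathrm E\{g(U_{(r)})\mid\mathcal E\}.$$
Here $\|\beta\|\le1$, so $w^\top\beta$ is sub-Gaussian by Lemma B.2.

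Conditioning on $R_j=r$ multiplies the density of $y^R$ by at most $1/\eta$. Thus (B.1) also holds under this conditioning, uniformly in $j$ and $r$.

Let $\bar y\in\mathcal C$ have entries $\sqrt{n_2/n_1}$ on $\Pi_1$ and $-\sqrt{n_1/n_2}$ on $\Pi_2$. Define $\theta=(\theta_1,\theta_2)\in\mathcal H_1\oplus\mathcal H_2$ by $\langle\psi,\theta\rangle=\mathrm EQ(\psi,\bar y)$.

**Lemma B.3.** *Uniformly in $y\in\mathcal Z_n$, we have $\|\theta-(b,T)\|^2=o(\Delta_n/\log n)$. Moreover, for $v\in\mathcal C$ and $c_v=v^\top\bar y/n$,*
$$n\,\mathrm EX_{aj}(\psi,v)=\bar y_j\{\langle\psi_1,\theta_1\rangle+c_v\langle\psi_2,\theta_2\rangle\}+O(|\langle\psi_2,\theta_2\rangle|/n). \tag{B.2}$$

**Proof.** Let $Y=\mathcal U(\bar y\bar y^\top)$. The off-diagonal row sums of $\bar y\bar y^\top$ are bounded. Hence $Y_{jj'}=\bar y_j\bar y_{j'}+O(1/n)$ for $j\ne j'$, and $\|Y\|^2=n^2\{1+O(1/n)\}$.

Put $f_\psi=\psi_1^\top\bar y^R+(\bar y^R)^\top\psi_2\bar y^R$. The spaces $\mathcal H_1$ and $\mathcal H_2$ are inequivalent nontrivial irreducible representations of the symmetric group, of dimensions $n-1$ and $n(n-3)/2$. Schur's orthogonality relations give $\mathrm E_0f_\psi=0$ and
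$$\mathrm E_0f_\psi f_{\psi'}=\frac n{n-1}\langle\psi_1,\psi_1'\rangle+\frac{2\|Y\|^2}{n(n-3)}\langle\psi_2,\psi_2'\rangle.$$

The vector $y$ differs by a constant vector from $\alpha\bar y$, where $\alpha=1+O(1/n)$. By (2),
$$q(y^R)=1+f_{(\alpha b,\ \alpha^2\mathcal UT/2)}+h,$$
where $h$ collects the terms from $T-\mathcal UT$ and those of degree at least three. Lemmas 2, B.1 and B.2 give
$$\|h\|_2^2\le C(n\rho\log n+n^{-1}\log n)\Delta_n=o(\Delta_n/\log n).$$
The first claim follows from $\langle\psi,\theta\rangle=\mathrm E_0\{f_\psi\,q(y^R)\}$.

The vector $(\mathrm E\psi_1(R_j))_j$ is constant on classes and sums to zero. It therefore equals $\langle\psi_1,\theta_1\rangle\bar y/n$. The matrix $(\mathrm E\psi_2(R_j,R_{j'}))$ lies in $\mathcal H_2$, and its off-diagonal entries depend only on the classes. Such matrices form a one-dimensional space, so it equals $\langle\psi_2,\theta_2\rangle Y/\|Y\|^2$. This gives (B.2). □

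**Lemma B.4.** *Run the procedure of Section 4.1 with at most $n$ nested nonrandom spaces $\mathcal V_L=\mathcal H_1\oplus\mathcal W_L$, where $\mathcal W_L\subset\mathcal H_2$ and $D_L\ge\max(n,\dim\mathcal V_L)$. Let $\lambda_L$ be the norm of the projection of $\theta$ onto $\mathcal V_L$. Suppose that, for some $L_*$,*
$$\lambda_*^2:=\lambda_{L_*}^2\ge2D_{L_*}/(\delta^2d_1).$$
*Then, for fixed $\delta\le c$ and all large $n$, the expected loss is at most*
$$2\exp\Big\{-(1-C\delta)\frac{d\lambda_*^2}{8np(1-p)}\Big\}.$$

**Proof.** Note that $\lambda_L\le\|\theta\|\to0$. Hence $D_{L_*}\le d_1$ and $x:=\delta^2d_1\lambda_*^2\le d_1$.

For $\|\psi\|=1$ and $v\in\mathcal C$, the variable $\sum_jv_jX_{aj}$ has $L^t$ norm at most $Ct$ under $\mathrm E_0$, by Lemma B.2. The same holds under the true law, by (B.1) and the Cauchy–Schwarz inequality. Apply Bernstein's inequality, with a union bound over $L$, over $\mathcal C$, and over a $1/2$-net of each unit sphere. With probability at least $1-e^{-x}$, for all $L$ with $D_L\le d_1$,
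$$\sup_{\psi\in\mathcal V_L,\ \|\psi\|=1,\ v\in\mathcal C}|Q(\psi,v)-\mathrm EQ(\psi,v)|\le C\sqrt{D_L/d_1}+C\delta\lambda_*. \tag{B.3}$$

Condition on the first $d_1$ features, and suppose that (B.3) holds. Taking $v=\bar y$ gives $\hat\lambda_{L_*}\ge(1-C\delta)\lambda_*$. Thus $L_*$ qualifies in Step 2, and $\hat\lambda\ge(1-C\delta)\lambda_*$. At $L=\hat L$, the right-hand side of (B.3) is therefore at most $C\delta\hat\lambda$. Taking $v=\bar y$ again gives $\lambda_{\hat L}\le(1+C\delta)\hat\lambda$.

Let $\mu=\langle\hat\psi_1,\theta_1\rangle+c_{\hat v}\langle\hat\psi_2,\theta_2\rangle$. Then $|\mu|\le\lambda_{\hat L}$, while (B.2) and (B.3) give $c_{\hat v}\mu\ge(1-C\delta)\hat\lambda$. Changing the signs of $\hat v$ and $\hat\psi_1$ does not change the partition, so assume $c_{\hat v}>0$. We obtain
$$c_{\hat v}\ge1-C\delta,\qquad\mu=\{1+O(\delta)\}\hat\lambda,\qquad\hat\lambda\to0.$$
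The signs of $\hat v$ and $\bar y$ differ in $O(\delta n)$ places. The two values of $\hat v$ are thus within $O(\delta)$ of those of $\bar y$. By (B.2), $\mathrm Es_j=\bar y_j+O(\delta)$.

Write $X_{aj}=X_{aj}(\hat\psi,\hat v)$. An error at $j$ requires, for the sign determined by $y_j$,
$$\pm\sum_{a>d_1}(X_{aj}-\mathrm EX_{aj})\ge\frac{d_2u}n,\qquad u=\frac{(1-C\delta)\hat\lambda}{2\sqrt{p(1-p)}}. \tag{B.4}$$

Let $\sigma_r^2=\hat\psi_1(r)^2+\sum_s\hat\psi_2(r,s)^2$, so that $\sum_r\sigma_r^2=1$. Under $\mathrm E_0$ and given $R_{aj}=r$, the variable $X_{aj}$ is a linear permutation statistic. Its second moment is at most $\{1+O(1/n)\}\sigma_r^2$, and its $L^t$ norm is at most $C\sqrt t\,\sigma_r$. Since $u\to0$, Hölder's inequality and the conditional form of (B.1) give
$$\mathrm E(X_{aj}^2e^{u|X_{aj}|})\le\frac{1+o(1)}n\sum_r\sigma_r^2=\frac{1+o(1)}n.$$
Hence $\mathrm E\exp\{\pm u(X_{aj}-\mathrm EX_{aj})\}\le\exp[\{1+o(1)\}u^2/(2n)]$. By Markov's inequality, (B.4) has probability at most $\exp[-\{1-o(1)\}d_2u^2/(2n)]$. Finally, $x\ge\delta^3d\lambda_*^2$ exceeds the claimed exponent for large $n$. □

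## Appendix C. Proofs of the main results

**Proof of Theorem 1.** For the upper bound, let $\mathcal I_n\to\infty$. Apply Lemma B.4 to the single space $\mathcal H_1\oplus\mathrm{span}(\mathcal UT)$, with $D=n$. Lemmas B.1 and B.3 give $\lambda_*^2\sim\Delta_n$, so its hypothesis holds. Since $\delta$ is arbitrary, $\mathcal R^*\le\exp[-\{1-o(1)\}\mathcal I_n]$.

For the lower bound, we do not assume $\mathcal I_n\to\infty$. Take two vectors in $\mathcal Z_n$ that differ only at $j$, and let $q_+$ and $q_-$ be their rank densities. Given $R_j=r$, we have $q_+-q_-=B_r/\sqrt{p(1-p)}$, where
$$B_r=b_r+\sum_{s\ne r}T_{rs}w_s+H_r.$$
Under $\mathrm E_0$, $(w_s)_{s\ne r}$ is a uniform arrangement of the other labels. The term $H_r$ comes from the sets $S\ni r$ with $|S|\ge3$. For the conditional norms, Lemmas 2 and B.2 give
$$\sum_r\|H_r\|_4^2\le\sum_{k\ge3}C^kkW_k=o(\Delta_n),\qquad\sum_r\|B_r\|_4^2\le C\Delta_n.$$
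The $w_s$ have mean $O(1/n)$, and their covariance matrix is at most $\{1+O(1/n)\}$ times the identity. Hence $\sum_r\|B_r\|_2^2\le\{1+o(1)\}\Delta_n$.

Let $Z=(|q_+-1|+|q_--1|)(1+1/q_++1/q_-)^2$. These bounds and the conditional form of (B.1) give
$$\mathrm E_0(q_+-q_-)^2\le\{8+o(1)\}\mathcal I_n/d,\qquad\mathrm E_0\{(q_+-q_-)^2Z\}=o(\mathcal I_n/d).$$
Since $|(\sqrt{q_+}+\sqrt{q_-})^{-2}-1/4|\le CZ$, it follows that
$$\alpha:=\mathrm E_0\sqrt{q_+q_-}\ge1-\{1+o(1)\}\mathcal I_n/d.$$

Let $\Lambda=\log(q_+/q_-)$, and let $\tilde{\mathrm E}$ refer to the density $\sqrt{q_+q_-}/\alpha$. The inequalities
$$\sqrt{q_+q_-}\,\Lambda^2\le4(\sqrt{q_+}-\sqrt{q_-})^2,\qquad\big|\sqrt{q_+q_-}\,\Lambda-(q_+-q_-)\big|\le\frac{|q_+-q_-|^3}{24q_+q_-}$$
give $\tilde{\mathrm E}\Lambda^2=O(\mathcal I_n/d)$ and $\tilde{\mathrm E}\Lambda=o(\mathcal I_n/d)$. Note that $\mathcal I_n/d\to0$. With $d$ features, the two error probabilities of any test have sum at least
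$$\alpha^d\,\tilde{\mathrm E}\exp\Big(-\tfrac12\Big|\sum_a\Lambda_a\Big|\Big)\ge\exp\big[-\{1+o(1)\}\mathcal I_n-C\sqrt{\mathcal I_n}\big], \tag{C.1}$$
where we used Jensen's inequality.

We reduce clustering to this test, in the manner of [21]. Let $k=\lfloor\eta n/4\rfloor$, and choose a set $\mathcal A$ of $2k+1$ indices. Fix the labels outside $\mathcal A$, with $\lfloor np\rfloor-k$ of them equal to $y_+$. On $\mathcal A$, use the uniform prior on assignments with $k$ or $k+1$ such labels.

Name the estimated groups so that they agree with at least half of the fixed labels. The other naming makes at least $(n-|\mathcal A|)/2\ge|\mathcal A|$ errors. So $n$ times the loss is at least the number of errors in $\mathcal A$.

For each $j\in\mathcal A$, the other labels in $\mathcal A$ are evenly split with probability at least $1/2$. Given any such split, $y_j$ is uniform. Thus $\mathcal R^*$ is at least $|\mathcal A|/(4n)\ge c$ times the right-hand side of (C.1). This proves the lower bound and the necessity of $\mathcal I_n\to\infty$. □

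**Proof of Theorem 2.** Put
$$A(L)=\|b\|^2+\sum_{\ell\le L}\|T_\ell\|^2,\qquad\kappa=\frac4{\delta^2d_1}.$$
Let $L_*$ maximize $A(L)-\kappa D_L$ over all $L\ge0$. Necessarily $L_*\le n-2$.

Let $\tilde L$ be a random integer with $\Pr(\tilde L\ge\ell)=e^{-\varepsilon\ell^2/n}$ for $\ell\ge0$. Lemma 1 gives $\mathrm EA(\tilde L)\ge n\Delta_m/m$. Since $\mathcal I_m\to\infty$,
$$\kappa\,\mathrm ED_{\tilde L}\le\frac{Cn}{\varepsilon\delta^3d}=o(n\Delta_m/m).$$
A maximum is at least an average, so
$$A(L_*)\ge\kappa D_{L_*}+\{1-o(1)\}\,n\Delta_m/m. \tag{C.2}$$
If $\mathcal I_n/\log n\to\infty$, then $\kappa D_{L_0}=o(\Delta_n)$. Comparison with $L_0$ and Lemma B.1 then give (C.2) with $m=n$.

In either case $A(L_*)\ge\kappa n$, and hence
$$\Delta_n/2\le A(L_0)\le A(L_*)+\kappa D_{L_0}\le CA(L_*)\log n.$$
Lemma B.3 now gives $\|\theta-(b,T)\|^2=o\{A(L_*)\}$. Taking the inner product of $\theta$ with $(b,\mathcal U\sum_{\ell\le L_*}T_\ell)\in\mathcal V_{L_*}$ shows that
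$$\lambda_{L_*}\ge A(L_*)^{1/2}-\|\theta-(b,T)\|=\{1-o(1)\}A(L_*)^{1/2}.$$
By (C.2), Lemma B.4 applies with $\lambda_*^2\ge\{1-o(1)\}n\Delta_m/m$. This gives (3). □

**Proof of Corollary 1.** By Theorem 1, $\mathcal I_n\to\infty$. Apply Theorem 2 to the enlarged experiment, with $m=n$. The resulting exponent is at least $(1-C_0\delta)(1+\varepsilon)\mathcal I_n$. Choose $\delta$ so that $(1-C_0\delta)(1+\varepsilon)>1$, and compare with Theorem 1. □

**Proof of Proposition 1.** Let $e_{ii'}$ be the mean absolute rank difference of two distinct observations from $\Pi_i$ and $\Pi_{i'}$. Counting the observations that lie between them gives
$$2e_{12}-e_{11}-e_{22}=(n-1)\,\mathrm E\Big\{\frac23-2\int F_1(1-F_1)\,dF_2-2\int F_2(1-F_2)\,dF_1\Big\}=\frac{2(n-1)\omega}{p(1-p)}.$$
The last step uses Lehmann's identity [11], $\int(F_1-F_2)^2dF=\int F_1^2dF_2+\int F_2^2dF_1-2/3$. As in Lemma B.3, $\mathrm EK$ is a multiple of $Y$. Hence $\mathrm EK/(2n)=\{1+o(1)\}\omega Y$. Also, $Y-\bar y\bar y^\top$ has bounded operator norm.

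Let $\phi_t(r)=1\{r\le t\}-t/n$. Since $|r-s|=\sum_t\{\phi_t(r)-\phi_t(s)\}^2$, the matrix $\mathcal U(-|r-s|)/(2n)$ differs from $n^{-1}\sum_t\phi_t\phi_t^\top$ by $O(1)$ in operator norm.

For a unit vector $u$, negative association in sampling without replacement [9] gives $\mathrm E_0\exp\{x\sum_ju_j\phi_t(R_j)\}\le e^{x^2/8}$. Together with (B.1), this shows that $u^\top Ku/(2n)$ is an average of $d_1$ independent variables with bounded sub-exponential norm. Since $\omega\le\rho$, the assumptions imply $d_1\ge n$ for large $n$. Bernstein's inequality and a $1/4$-net give, with probability at least $1-e^{-n}$,
$$\|K-\mathrm EK\|_{\rm op}/(2n)\le C\sqrt{n/d_1}=o(n\omega).$$
By the Davis–Kahan theorem, on this event $\tilde v\in\mathcal C$ and $|c_{\tilde v}|\to1$.

The proof of Lemma B.4 uses the maximization over $v$ only when it takes $v=\bar y$. By (B.2), $\tilde v$ serves equally well, up to a factor $1-o(1)$ and a possible change in the sign of $\psi_1$. For fixed $v$, maximizing over $\psi$ is an orthogonal projection, which takes polynomial time. □

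**Proof of Theorem 3.** Let $k=\lceil n^{1/4}\rceil$, and divide $[0,1]$ into $2k$ equal intervals. For $\sigma\in\{\pm1\}^k$, let $h_\sigma$ equal $\sigma_i$ on interval $2i-1$ and $-\sigma_i$ on interval $2i$.

Each list of $n^7$ sign vectors defines a law with uniform $F$. Under this law, $g=0$ with probability $1-n^{-2}$. Otherwise $g=\sqrt\rho\,h_\sigma$, with $\sigma$ drawn uniformly from the list. Let $\mathcal F_n$ consist of these laws.

*Unknown list.* Draw the entries of the list independently and uniformly. With probability at least $1-1/n$, no two features use the same position in the list. The data are therefore within $1/n$, in total variation, of the model in which every feature draws a fresh $\sigma$.

The likelihood ratio of that model with respect to independent uniform data has second moment
$$\{\mathrm E(1+\langle g,g'\rangle)^n\}^d\le\{1+n^{-4}e^{(n\rho)^2/(2k)}\}^d\to1.$$
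So the law of the data is within $o(1)$ of a law not depending on $y$. Under the uniform prior on $\mathcal Z_n$, every procedure has expected loss $1/2-o(1)$.

*Known list.* Let $\epsilon=(\log n)^{-1/4}$, $\tau=n\sqrt\rho$ and $S_\sigma(v)=\sum_jv_jh_\sigma(R_j/n)$. A feature votes for $v\in\mathcal Z_n$ if $S_\sigma(v)\ge(1-\epsilon)\tau$ for some listed $\sigma$. We return a vector with the most votes. Call a probability negligible if it is at most $\exp\{-c(\log n)^{3/2}\}$.

If the labels were independent fair signs, the ordered labels would be independent given $g$ and the $U_{(r)}$, with means $g(U_{(r)})$. Conditioning on $n_1$ multiplies probabilities by at most $C\sqrt n$. Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality therefore give, outside a negligible event and for all listed $\sigma$,
$$\Big|S_\sigma(y)-\sum_rg(U_{(r)})h_\sigma(r/n)\Big|\le\epsilon\tau/2,\qquad\max_r|U_{(r)}-r/n|\le n^{-1/3}.$$
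In particular, $|S_\sigma(y)|\le(1+\epsilon)\tau$. Moreover, $h_\sigma(U_{(r)})=h_\sigma(r/n)$ for all but $O(n^{11/12})$ indices, so a feature with $g\ne0$ votes for $y$. Thus $y$ receives more than $n/2$ votes with probability tending to one.

Now let $|v^\top y|/n\le1-4\epsilon$. Given $y^R$, the entries of $v$ are uniformly arranged within each class. The conditional mean of $S_\sigma(v)$ is $(v^\top y/n)S_\sigma(y)+O(1)$. By Hoeffding's inequality for sampling without replacement, a deviation of $\epsilon\tau$ from this mean has negligible probability. Hence each feature votes for $v$ with a negligible probability $\xi$.

The probability that $v$ receives at least $n/2$ votes is at most $(d\xi)^{n/2}=o(2^{-n})$. A union bound over $v$ shows that the risk is at most $2\epsilon+o(1)$, uniformly over $\mathcal F_n$. □
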